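# Noisy multi-group exponential knapsack instances: expected polynomial time for integer bases, NP-hardness for a dense set of real bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy multi-group exponential (NMGE) instances are among the hardest benchmarks for the 0–1 knapsack problem. Their $n$ items form groups whose weights decrease geometrically with base $b$, up to a common offset and additive random noise. We prove that for integer $b$, the case for which the generator was defined, they can be solved exactly in expected $O(n^6)$ arithmetic operations, whatever the other parameters. This follows from a general theorem: independent uniform noise of a common magnitude, however small or large, raises the expected cost of a pure dynamic program by only a factor polynomial in $n$. In contrast, for explicit parameters with $b=2$, branch-and-bound with linear programming bounds, state dominance, gcd rounding and global cardinality constraints needs $2^n/\mathrm{poly}(n)$ nodes. Geometric decay alone does not explain the tractability. For every group size $m$, every open subinterval of $(1,m+1)$ contains a fixed, polynomial-time computable real base for which the instances are NP-hard, regardless of how the noise turns out. All results are theoretical, and the hardness constructions use large coefficients.

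*Keywords:* Combinatorial optimization, 0–1 knapsack problem, Problem instance hardness, Smoothed analysis

## 1. Introduction

Progress on exact algorithms is measured on benchmarks, so it matters why a benchmark is difficult. Its instances may contain an intractable problem. They may also contain an easy problem that current solvers fail to recognize. Running times cannot separate these explanations.

For the 0–1 knapsack problem, the question concerns above all the NMGE instances of Jooken, Leyman, & De Causmaecker (2022). They have at most 1200 items, yet many of them keep ***Combo*** (Martello, Pisinger, & Toth, 1999) busy for more than two hours. Jooken et al. proved that, for suitable parameters, all inclusionwise maximal solutions are nearly optimal, which suggests why pruning fails. They proved no lower bound on running time, and they asked whether an exact algorithm could exploit the structure of their instances.

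We determine the asymptotic difficulty of this class and locate the reason for it. The main contributions are the following.

1. **Noise does not make dynamic programming hard (Theorem 1).** Suppose that a knapsack constraint has a pure dynamic program of size $S$. Add independent noise, uniform on $\{1,\dots,s\}$, to its weights, and take any profits independent of that noise. Given the noiseless constraint and its program, the noisy instance can be solved in expected $O(n^5S)$ operations, for every $s$.
2. **Integer bases are easy (Theorem 2).** NMGE instances with an integer base and $m$ items per geometric group can be solved in expected $O(n^5m)$ operations, given the generator's parameters. Thus no parameter choice makes the original generator superpolynomially hard on average. The same holds for every base $b\ge m+1$.
3. **Standard techniques can still need exponential time (Theorem 3).** For explicit parameters with $b=2$, every generated instance forces $2^n/(4n^7)$ nodes on branch-and-bound with linear programming bounds, state dominance, gcd rounding and global cardinality constraints.
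4. **A dense set of bases is NP-hard (Theorem 4).** For fixed $m$, every open subinterval of $(1,m+1)$ contains a fixed real base for which the generator produces NP-hard instances. The reduction only chooses parameters, and it works for every outcome of the noise. As a by-product, the interval version of Subset Sum is NP-hard on the rounded terms of one geometric progression with a suitable fixed ratio (Corollary 1).

Section 2 fixes the problem, Section 3 discusses earlier work and Section 4 recalls the generator. Section 5 contains the theorems and their proofs. Section 6 lists limitations and open questions.

## 2. Problem description

An instance consists of a capacity $c$, profits $p_1,\dots,p_n$ and weights $w_1,\dots,w_n$, all positive integers. To solve it is to find a vector attaining

$$\mathrm{OPT}=\max\{p\cdot x:\ w\cdot x\le c,\ x\in\{0,1\}^n\}.$$

Our algorithms are deterministic and always return an optimal solution. Expectations refer to the random instance. We count arithmetic operations and comparisons. Data given to an algorithm are assumed to be rational, and all numbers that it computes then have polynomial bit length.

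## 3. Literature overview

*Hard instances.* Chvátal (1980) proved exponential lower bounds for algorithms combining branch-and-bound, dominance and divisibility arguments. Gu, Nemhauser, & Savelsbergh (1999) and Jukna & Schnitger (2011) treated stronger algorithms. Chvátal's paper also contains an example of Todd, whose weights are powers of two with a common offset. Theorem 3 adapts that example. The original yields to a single cover cut (Krishnamoorthy & Pataki, 2009), whereas our version withstands global cardinality constraints, tolerates noise and lies in the NMGE class.

Among practical benchmarks, the NMGE instances succeeded those of Pisinger (2005). They have been used to study hardness features (Jooken, Leyman, & De Causmaecker, 2023) and to compare quantum and classical algorithms (Wilkening et al., 2023). The recent solver ***RECORD*** (da Silva, de Queiroz, & Schouery, 2026) improves considerably on ***Combo***, but left 118 of the 3240 instances unsolved in its authors' experiments. We know of no earlier polynomial bound for the class. In a similar spirit, da Silva, de Lima, et al. (2026) gave polynomial and pseudopolynomial algorithms for two bin packing benchmarks.

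*Structure and randomness.* Knapsack problems with divisible weights are polynomially solvable (Verhaegh & Aarts, 1997). More generally, the reduced decision diagram of a knapsack constraint can be built in time polynomial in its size (Behle, 2008; Abío et al., 2012). Noise destroys divisibility and can make this diagram exponentially large.

Large noise helps in another way. The algorithm of Nemhauser & Ullmann (1969), which lists Pareto-optimal solutions, then takes expected polynomial time (Beier & Vöcking, 2004; Beier, Röglin, & Vöcking, 2007). For NMGE instances these bounds grow with $c/s$, which can be exponential in $n$.

Theorem 1 covers every noise level between these extremes. It uses the counting argument of Beier et al. (2007), restricted to a short window of weights. The rule that creates the window generalizes the classical elimination of states in which all remaining items fit (Toth, 1980).

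*Geometric progressions.* Representing a number by powers of a non-integer base goes back to Rényi (1957). Boker, Henzinger, & Otop (2015) study related decision problems. The work closest to our reduction concerns ideal lattices (Liu, Feng, & Pan, 2026; see also Martin, 2026). Liu et al. encode an exact cover as a 0/1 polynomial with Sidon exponents, using an ideal that depends only on the instance size. Lemma 6 uses the same encoding. A knapsack constraint, however, sees only the value of a polynomial at one real number. Our additional steps recover polynomial divisibility from that value, place the number in a prescribed interval, and make one number serve all instance sizes.

## 4. Problem instance generator

The generator of Jooken et al. (2022) has parameters $n,c,g,f,\epsilon,s,b$, where $g\ge2$ and $\epsilon\ge 0$. Each of the groups $1,\dots,g-1$ receives

$$m=\left\lfloor\frac{n-\lfloor nf\rfloor}{g-1}\right\rfloor$$

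items, and group $g$ receives the rest. We assume $m\ge1$ and number the items group by group. Put

$$a_j=(b^{-i}+\epsilon)c\quad\text{if item $j$ is in group } i<g,\qquad a_j=0\quad\text{if it is in group } g. \tag{1}$$

With all $r_{1,j},r_{2,j}$ independent and uniform on $\{1,\dots,s\}$, the generator outputs

$$p_j=\lfloor a_j\rfloor+r_{1,j},\qquad w_j=\lfloor a_j\rfloor+r_{2,j}.$$

The set of possible outputs is $\Omega(n,c,g,f,\epsilon,s,b)$. Both $p_j$ and $w_j$ lie in $(a_j,a_j+s]$. The original definition requires an integer $b\ge2$, but the formulas make sense for every real $b>1$.

More generally, we call any pair $(a,c)$ with $a\in\mathbb R_{\ge0}^n$ a *template*.

## 5. Theoretical properties

Table 1 collects the recurring notation. Other symbols are local to their subsection.

**Table 1.** Recurring notation.

| Expression | Description |
|---|---|
| $n$, $c$ | Number of items and capacity |
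| $b$, $m$, $\epsilon$ | Base, group size and offset |
| $s$ | Noise level |
| $a_j$ | Weight of item $j$ before rounding and noise |
| $S$ | Size of a program (Definition 1) |
| $W$ | Width of a template (Definition 2) |

### 5.1. Noise and dynamic programming

We use the usual set-theoretic description of pure dynamic programming (see Jukna, 2023). Unions correspond to taking maxima, and sums correspond to adding profits. Write $\mathbf e_j$ for the $j$th unit vector.

**Definition 1.** A *program* of size $S$ for a template $(a,c)$ is a sequence $X_1,\dots,X_S$ of subsets of $\{0,1\}^n$ ending in $X_S=\{x:a\cdot x\le c\}$. Each set is $\{0\}$, some $\{\mathbf e_j\}$, the union of two earlier sets, or their sum $X_u+X_{u'}=\{x+x':x\in X_u,\ x'\in X_{u'}\}$. The program is *sequential* if every sum has some $\{\mathbf e_j\}$ as an argument.

Throughout this subsection we replace $p_j$ by $2^np_j+2^{j-1}$. Different vectors then have different profits, the profit identifies the vector, and the new optimum is also optimal for the old profits.

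A vector $y\in X$ is *Pareto-optimal* in $X$ if no $x\in X$ has $p\cdot x>p\cdot y$ and $w\cdot x\le w\cdot y$. Pareto-optimal vectors have distinct weights. The first lemma is a discrete, local form of the argument of Beier et al. (2007).

**Lemma 1.** *Fix the profits, a set $X\subseteq\{0,1\}^n$ and a finite set $Z$ of integers. Let the weights be independent nonnegative integer random variables with $\Pr[w_j=z]\le\pi_j$ for all $z$. The expected number of Pareto-optimal vectors of $X$ with weight in $Z$ is at most $1+|Z|\sum_j\pi_j$.*

**Proof.** Fix $z\in Z$. Let $x^j$ be the most profitable vector of $X$ that has $j$th coordinate $0$ and weight below $z$. Put

$$\Lambda_j=\min\{w\cdot x:\ x\in X,\ x_j=1,\ p\cdot x>p\cdot x^j\},$$

with $\Lambda_j=\infty$ if $x^j$ does not exist or the set is empty. Neither $x^j$ nor $\Lambda_j-w_j$ depends on $w_j$. Hence $\Pr[\Lambda_j=z]\le\pi_j$.

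Suppose that $y$ is Pareto-optimal, has weight $z$, and is not the lightest Pareto-optimal vector. Let $x^*$ be the most profitable vector of weight below $z$. Then $p\cdot x^*<p\cdot y$. Since $y$ is heavier, some $j$ has $y_j=1$ and $x^*_j=0$. For this $j$ we have $x^j=x^*$. Every more profitable vector weighs at least $z$, so $\Lambda_j=z$. Summing over $j$ and $z$ proves the bound. □

We now run a program for the template on any integer weights with $a_j\le w_j\le a_j+s$. The idea is that noise cannot affect the feasibility of a partial solution that is much lighter than the heaviest one in its set.

Let $V_v$ be the set of items used by at least one vector of $X_v$, and define

$$\mu_v=\max_{x\in X_v}a\cdot x,\qquad \theta_v=\mu_v-s(n-|V_v|).$$

For $x,y\in X_v$, say that $x$ *beats* $y$ at $v$ if

$$p\cdot x>p\cdot y\quad\text{and}\quad w\cdot x\le\max(w\cdot y,\theta_v). \tag{2}$$

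This is a strict partial order. Let $L_v$ be the list of unbeaten vectors.

**Lemma 2.** *The lists have the following properties.*

1. *$L_S$ contains the optimal solution.*
2. *If $X_v=X_u\cup X_{u'}$, then $L_v\subseteq L_u\cup L_{u'}$. If $X_v=X_u+X_{u'}$, then $L_v\subseteq L_u+L_{u'}$.*
3. *Always $|L_v|\le1+ns$. For random weights as in Lemma 1, $\mathbb E|L_v|\le2+ns\sum_j\pi_j$.*

**Proof.** The optimal solution lies in $X_S$, because $a\le w$. Since $\theta_S\le c$, a vector beating it would be feasible and more profitable. This proves 1.

For 2, let $x$ beat $y$ at $u$. In a union, $\theta_v\ge\theta_u$, so $x$ also beats $y$ at $v$. In a sum, $V_u$ and $V_{u'}$ are disjoint, because $X_v\subseteq\{0,1\}^n$. Thus every $y'\in X_{u'}$ satisfies

$$\theta_v=\theta_u+\mu_{u'}+s|V_{u'}|\ge\theta_u+w\cdot y'.$$

Consequently $x+y'$ beats $y+y'$ at $v$. The argument for $u'$ is symmetric.

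For 3, at most one member of $L_v$ weighs at most $\theta_v$. The others are Pareto-optimal in $X_v$, and they weigh at most $\mu_v+s|V_v|=\theta_v+ns$. Their weights are therefore distinct members of a fixed set of $ns$ integers. Apply Lemma 1. □

In the applications we also have to find a program. The following quantity is the width of the template's reduced decision diagram.

**Definition 2.** For $0\le t\le n$, let $B_t$ be the set of subset sums of $a_{t+1},\dots,a_n$. Its points divide $\mathbb R$ into intervals that contain their finite left endpoints. Write $I_t(\rho)$ for the interval containing $\rho$. The *residuals* at stage $t$ are the numbers $c-\sum_{j\le t}a_jx_j$ with $x_j\in\{0,1\}$. The *width* $W$ is the largest number of intervals met by the residuals of a single stage.

The next construction is known (Behle, 2008; Abío et al., 2012).

**Lemma 3.** *For a template of width $W$, a sequential program of size $O(nW)$ can be constructed in $O(n^2W)$ operations.*

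**Proof.** Let $Y_t(\rho)$ be the set of 0/1 vectors $y$ supported on the items after $t$ with $a\cdot y\le\rho$. The set $Y_t(\rho)$ and the interval $I_t(\rho)$ determine each other, and

$$Y_t(\rho)=Y_{t+1}(\rho)\cup\big(\mathbf e_{t+1}+Y_{t+1}(\rho-a_{t+1})\big),$$
$$I_t(\rho)=I_{t+1}(\rho)\cap\big(a_{t+1}+I_{t+1}(\rho-a_{t+1})\big).$$

Evaluate both recursions starting from $(t,\rho)=(0,c)$, omitting empty sets from the program. Store the intervals found at each stage in a balanced search tree, and reuse the result when $\rho$ lies in a stored interval. At most $W$ calls per stage are expanded. A lookup costs $O(n)$, since $W\le2^n$. □

We can now prove the main theorem of this subsection.

**Theorem 1.** *Let $(a,c)$ be a template of width $W$ and let $s\ge1$ be an integer. Let $w_j=\lfloor a_j\rfloor+r_j$, with the $r_j$ independent and uniform on $\{1,\dots,s\}$. Let the profits be arbitrary but independent of the $r_j$.*

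*(a) Given the template, $s$ and a program of size $S$, the instance can be solved in expected $O(n^5S)$ operations.*

*(b) Given the template and $s$, it can be solved in expected $O(n^3W)$ operations, and in $O(n^2sW)$ operations for every outcome of the noise.*

*(c) If $s\le c$, it can be solved in expected $O(n^4W\log 2c)$ operations by an algorithm that receives only the instance, with the items in the order of the template.*

**Proof.** Condition on the profits. Compute $L_1,\dots,L_S$ in order, each sorted by decreasing profit. By Lemma 2, $L_v$ is contained in a candidate set formed from two earlier lists. Every beaten candidate is beaten by a member of $L_v$. We therefore obtain $L_v$ by scanning the sorted candidates and keeping those for which $\max(w\cdot x,\theta_v)$ reaches a new strict minimum. Finally, we return the best feasible member of $L_S$.

Here $\pi_j=1/s$, so $\mathbb E|L_v|\le n^2+2$. A union, or a sum with $\{\mathbf e_j\}$, takes time linear in the list lengths. A general sum has $|L_u||L_{u'}|$ candidates. These two lists depend on disjoint sets of weights and are therefore independent, so the expected number of candidates is $O(n^4)$. There are never more than $2^n$ candidates, so sorting costs a further factor $O(n)$. This proves (a). Part (b) follows by using the sequential program of Lemma 3.

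For (c), consider every power of two $h$ with $1\le h\le2c$. Run the algorithm of (b) with template $a'_j=h\lfloor w_j/h\rfloor$ and noise level $h$. Every run is correct, because $a'_j\le w_j\le a'_j+h$. Interleave the runs and stop when one finishes. It suffices to analyze the run with $s\le h<2s$, for which $|a'_j-a_j|\le h$.

We first bound the width of $(a',c)$. Let $\rho$ and $\rho'$ be the residuals of the same partial solution under $a$ and $a'$. If $\rho$ is at distance more than $nh$ from $B_t$, the same completions fit under both templates. This case accounts for at most $W$ sets of completions. Otherwise $\rho'$ is within $2nh$ of an endpoint of $I_t(\rho)$. There are at most $2W$ such endpoints, and $\rho'\equiv c\pmod h$. The width of $(a',c)$ is thus always at most $W+2W(4n+1)$.

Now condition on $a'$, which fixes the program. The weights remain independent, and $w_j$ has point probabilities at most $\pi_j=1/(sq_j)$, where $q_j$ is the probability of the observed value of $a'_j$. Since $a'_j$ has at most two possible values, $\mathbb E\pi_j\le2/s$. The bound $2+nh\sum_j\pi_j$ of Lemma 2 therefore has expectation $O(n^2)$. The program has $O(n^2W)$ sets, so this run takes expected $O(n^4W)$ operations. □

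*Role of the parameters.* The noise level cancels. The window in which weights matter has length $ns$, and the expected density of Pareto-optimal weights in it is at most $n/s$.

### 5.2. Integer bases

It remains to bound the width of the NMGE template. The offset $\epsilon c$ destroys divisibility, but its total contribution depends only on the number of selected items.

**Lemma 4.** *If $b\ge2$ is an integer, or if $b\ge m+1$, then the template (1) has width at most $2m(n+1)^2+n+2$. If moreover $\epsilon=0$, its width is at most $2m+2$.*

**Proof.** At stage $0$ there is one residual. If item $t$ is in the last group, then $B_t=\{0\}$ and there are two intervals. So let item $t$ belong to group $i<g$, and put $u=cb^{-i}$.

Distinct numbers of the form $c\sum_{l\le i}y_lb^{-l}$, with $y_l\in\{0,\dots,m\}$, differ by at least $u$. For integer $b$, they are multiples of $u$. For $b\ge m+1$, two digit vectors that first differ at position $i'$ give a difference of at least

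$$c\Big(b^{-i'}-(b-1)\sum_{l=i'+1}^ib^{-l}\Big)=u.$$

Classify the residuals by the number of selected items. This gives at most $n+1$ sets, each with spacing at least $u$.

Without their offsets, the items after $t$ have total template weight at most $(m-1)u+mu/(b-1)<2mu$. Hence

$$B_t\subseteq\bigcup_{l=0}^n\,[\,l\epsilon c,\ l\epsilon c+2mu).$$

This union contains at most $2m(n+1)^2$ residuals. Its complement has at most $n+2$ components, each contained in a single interval of Definition 2. For $\epsilon=0$, all residuals together have spacing at least $u$ and the union is one interval. □

**Theorem 2.** *Let $b\ge2$ be an integer, or let $b\ge m+1$. For all values of the other parameters, a generated instance can be solved, given the parameters, in expected $O(n^5m)$ operations. Every instance in $\Omega(n,c,g,f,\epsilon,s,b)$ is solved in $O(n^4ms)$ operations. If the parameters are withheld, $s\le c$ and the items are in generated order, expected $O(n^6m\log2c)$ operations suffice. For $\epsilon=0$, all three bounds improve by a factor $n^2$.*

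**Proof.** The profit noise is independent of the weight noise. Apply Theorem 1(b) and (c) with Lemma 4. □

*Role of the parameters.* The first bound does not involve $c$, $s$, $\epsilon$ or $b$. Taking the expectation is essential for large $s$, since the last group can then contain an arbitrary knapsack instance.

As a numerical illustration, take $n=1000$, $g=11$, $f=0.1$, $\epsilon=0$ and $b=2$. Then $m=90$ and $W\le182$. Every list has expected length at most $10^6+2$, whether $c$ is $10^{10}$ or $10^{1000}$ and whatever the value of $s$.

### 5.3. Branch-and-bound with dominance

We next show that a standard combination of techniques cannot match Theorem 2. The model follows Chvátal (1980), with cardinality constraints added and with OPT known in advance.

**Definition 3.** A *search tree* is a binary tree of partial assignments whose root fixes nothing. An inner node is split on any one of its free variables. Every leaf must be closed for one of two reasons.

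- *Bound.* Its linear relaxation is infeasible or has value below $\mathrm{OPT}+1$. The residual capacity may first be rounded down to a multiple of the gcd of the free weights. The constraints $k_{\min}\le\sum_jx_j\le k_{\max}$ may also be added. Here $k_{\max}$ is the largest number of items of the whole instance that fit together, and $k_{\min}$ is the least number whose total profit exceeds OPT.
- *Dominance.* Another node, not an ancestor, fixes a subset of the leaf's fixed variables and has packed no more weight and no less profit.

**Theorem 3.** *Let $n=2^\nu$ with $\nu\ge6$, let $1\le s\le n$, and put*

$$u=s2^{n+2},\qquad c=2n\,2^nu,\qquad\epsilon=\frac1n+\frac uc.$$

*For every instance in $\Omega(n,c,n+1,\frac1{2n},\epsilon,s,2)$, every search tree has at least $2^n/(4n^7)$ nodes.*

**Proof.** Here $m=1$ and the last group is empty. We have $a_i=u\alpha_i$, where

$$\alpha_i=2n\,2^{n-i}+2^{n+1}+1\equiv1\pmod{2n}.$$

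The template weight of a set therefore determines its cardinality, and then the set itself by binary expansion. Distinct sets have template weights at least $u>ns$ apart. The weight and the profit of a set exceed its template weight by at most $ns$. A dominating node must thus have packed exactly the same items as the leaf, which makes it an ancestor. So dominance closes no leaf.

Since $2n$ divides $c/u$, a nonempty feasible set has template weight at most $c-nu$. Hence

$$\mathrm{OPT}\le c-nu+ns. \tag{3}$$

Call item $i$ *light* if $i>3\nu$. Item 1 together with $l$ light items weighs

$$\frac c2+\frac{(l+1)c}n+\eta,\qquad\text{where }0<\eta<\frac c{n^3}+n(u+s)<\frac c{2n}. \tag{4}$$

Put $h=n/2-3\nu-1$. Call a node *open* if it is consistent with $x_1=1$ and $x_2=\dots=x_{3\nu}=0$, and fixes at most $h$ light items to each of the values 0 and 1. We show that no open node can be closed.

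An open node has two free light items $i<j$. The gcd of its free weights divides

$$\alpha_jw_i-\alpha_iw_j=\alpha_jr_{2,i}-\alpha_ir_{2,j}.$$

This integer is nonzero, because $1<\alpha_i/\alpha_j<1+n^{-2}<1+1/s$. Its absolute value is at most $s2^{n+2}=u$. Rounding therefore leaves a total capacity $c'\in(c-u,c]$.

At most $n/2-2$ light items are fixed to 1, and at least $n/2+1$ are not fixed to 0. By (4), item 1 and $n/2-2$ light items weigh less than $c-u$, while one further light item takes the weight above $c$. So the node has a fractional solution of weight exactly $c'$, with cardinality between $n/2-1$ and $n/2$.

This solution satisfies the cardinality constraints. Indeed, $n/2$ light items fit together, and the first $\nu$ items already have profit above $c$. Its profit is at least $c-u-ns$, which exceeds $\mathrm{OPT}+1$ by (3).

Every open node is therefore split. Given a word with $h$ zeros and $h$ ones, walk down from the root. Use the prescribed values for items $1,\dots,3\nu$, and use the next letter of the word at each split on a light item. Different words end at different nodes. The tree has at least $\binom{2h}h\ge4^h/n=2^n/(4n^7)$ nodes. □

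*Role of the parameters.* Theorem 2 solves each of these instances in $O(n^5)$ operations, so the separation is exponential. The parameters lie outside the range of the published benchmark. Definition 3 also omits some features of actual solvers, including the integer surrogate relaxation of ***Combo*** and the additional reductions of ***RECORD***.

### 5.4. Non-integer bases

Theorem 2 leaves the non-integer bases below $m+1$. We show that NP-hard bases are dense in that range.

A selection of items corresponds to a polynomial with coefficients in $\{0,\dots,m\}$, and its weight is essentially the value of that polynomial at $b$. We choose $b$ close to a root of a polynomial $F$ whose multiples encode exact covers. The first lemma shows that vanishing at this one root forces divisibility by $F$, even if $F$ is reducible.

Write $P_i$ for the coefficient of $z^i$ in $P$, and $\|P\|_1=\sum_i|P_i|$. For an algebraic integer $\alpha$ with conjugates $\alpha_1,\dots,\alpha_d$, put $\mathcal M(\alpha)=\prod_i\max(1,|\alpha_i|)$. We use the theorem of Blanksby & Montgomery (1971): if $\alpha\ne0$ is not a root of unity, then

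$$\mathcal M(\alpha)\ge1+\frac1{52d\ln 6d}. \tag{5}$$

In particular, $\ln\mathcal M(\alpha)\ge1/(208d^2)$.

**Lemma 5.** *Let $A\in\mathbb Z[z]$ be monic of degree $D\ge1$, with $A(0)=1$. Let $E\ge D$ be an integer, and let $N\ge300E^3\|A\|_1$ be a power of two. Let $\beta>1$ be a real root of*

$$F=(z^N-1)A+2.$$

*Suppose that $V\in\mathbb Z[z]$ has degree at most $N+E$, that $V(\beta)=0$, and that $V_i\ge0$ for $E<i<N$. Then $F$ divides $V$ in $\mathbb Z[z]$.*

**Proof.** *Step 1: $F$ has a large irreducible factor.* Since $F(1)=2$, we can write $F=GH$ with $G,H$ monic, $G$ irreducible, $G(1)=\pm2$ and $H(1)=\pm1$. Modulo 2, the polynomial $F$ equals $(z+1)^NA$, and $H$ is not divisible by $z+1$. Thus $\deg G\ge N$ and $\deg H\le D$.

*Step 2: all roots of $H$ are roots of unity.* Let $H(\alpha)=0$. Then $\alpha\neq0$, because $F(0)=1$. Each conjugate satisfies $\alpha_i^NA(\alpha_i)=A(\alpha_i)-2$, so

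$$0<|A(\alpha_i)|\le(\|A\|_1+2)\max(1,|\alpha_i|)^{D-N}.$$

The product of the $A(\alpha_i)$ is a nonzero integer. Since $\|A\|_1\ge2$, this gives

$$\ln\mathcal M(\alpha)\le\frac{D\ln(\|A\|_1+2)}{N-D}\le\frac1{299D^2}.$$

By (5), $\alpha$ is a root of unity. It follows that $G$ is the minimal polynomial of $\beta$, and so $G$ divides $V$.

*Step 3: the middle coefficients of $V$ vanish.* The polynomial $H$ is a product of cyclotomic polynomials $\Phi_q$ with $q\ge2$, possibly with repetitions. Replace each factor by its multiple $1+z+\dots+z^{q-1}$, and call the product $K$. Its coefficients $K_0,\dots,K_\kappa$ are all positive. Its degree $\kappa$ is at most $2D^2$, because $q\le2\varphi(q)^2$ for Euler's function $\varphi$.

Now $VK=FU$ for some $U\in\mathbb Z[z]$ of degree at most $E+\kappa-D$. Since

$$FU=z^NAU-(A-2)U,$$

the coefficient of $z^j$ in $VK$ is zero for $E+\kappa<j<N$. This coefficient equals $\sum_{l=0}^\kappa K_lV_{j-l}$, a sum of nonnegative terms. The windows $[j-\kappa,j]$ cover all integers strictly between $E$ and $N$. Hence $V_i=0$ for $E<i<N$.

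*Step 4: divisibility.* Write $V=z^NV'+V''$, with $V'$ and $V''$ of degree at most $E$. Multiplying $V(\beta)=0$ by $A(\beta)$ shows that $(A-2)V'+AV''$ vanishes at $\beta$. Its degree is at most $D+E<\deg G$, so it is the zero polynomial. Thus $A$ divides $2V'$. As $A$ is monic, $V'=AQ$ with $Q\in\mathbb Z[z]$. Then $V''=-(A-2)Q$, and $V=FQ$. □

We reduce from Exact Cover by 3-Sets (X3C), which is NP-complete (Garey & Johnson, 1979). Its input is a family $\mathcal T$ of triples in $\{1,\dots,3k\}$, and it asks whether $k$ of them partition that set.

Fix $m\ge1$ and a closed interval $J_0\subset(1,m+1)$ with rational endpoints. Constants below may depend on both. In the next lemma, $F$ depends on $k$ but not on $\mathcal T$.

**Lemma 6.** *Given $k$ and a nondegenerate closed interval $J\subseteq J_0$ with rational endpoints, one can compute $F\in\mathbb Z[z]$ and an integer $T\ge2k$ with the properties below. The running time and $T$ are polynomial in $k$ and the bit length of $J$.*

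*The polynomial $F$ is negative at the left endpoint of $J$ and positive at the right endpoint. For every family $\mathcal T$, one can compute in polynomial time an integer $1\le\ell\le(m+1)T$ and a polynomial $R$ of degree below $T$ with integer coefficients in $[-m,m]$. For every root $\beta\in J$ of $F$, the numbers*

$$\rho=\beta^{-T}R(\beta),\qquad\epsilon^*=(1-\rho)/\ell$$

*satisfy $|\rho|<1/2$, and the following are equivalent:*

*(a) $\mathcal T$ contains an exact cover;*

*(b) $\sum_{i=1}^Ty_i\beta^{-i}=\rho$ for some $y\in\{0,\dots,m\}^T$;*

*(c) $\sum_{i=1}^Ty_i(\beta^{-i}+\epsilon^*)=1$ for some $y\in\{0,\dots,m\}^T$.*

*If $k$ exceeds a constant and (a) fails, then in both (b) and (c) the two sides differ by more than $2^{-T^3}$ for every $y$.*

**Proof.** *Construction of $F$.* Write $J=[\gamma-\eta,\gamma+\eta]$ and $\lambda=\min J_0$. Let $d$ be the least positive integer with

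$$\lambda^{-d}\Big(1+\frac m{\lambda-1}\Big)<\frac\eta{(m+1)^2}. \tag{6}$$

Compute the first $d$ digits of the greedy expansion of 1 in base $\gamma$. That is, set $\zeta_0=1$, $\theta_i=\lfloor\gamma\zeta_{i-1}\rfloor$ and $\zeta_i=\gamma\zeta_{i-1}-\theta_i$. Then $0\le\theta_i\le m$ and $\theta_1\ge1$. Put

$$\Theta=z^d-\sum_{i=1}^d\theta_iz^{d-i}.$$

List all triples of $\{1,\dots,3k\}$ as $\tau_1,\dots,\tau_v$, and set

$$\sigma_j=(d+1)(j+2vj^2),\qquad\sigma=\sigma_v,\qquad M=4\sigma.$$

The differences $\sigma_j-\sigma_{j'}$ with $j\ne j'$ are distinct. Indeed, since $|j-j'|<v$, such a difference determines both $j-j'$ and $j^2-j'^2$. Define

$$C_e=\sum_{j:\,e\in\tau_j}z^{\sigma-\sigma_j},\qquad A=1+z^M+\sum_{e=1}^{3k}z^{(e+1)M}C_e+z^{(3k+2)M}\Theta.$$

Let $D=\deg A$ and $E=D+2\sigma$. Take the least $N$ allowed in Lemma 5, and put

$$F=(z^N-1)A+2,\qquad T=N+E.$$

Thus $F$ consists of an upper copy $z^NA$ and a lower copy $2-A$. Each copy consists of blocks of span at most $\sigma$, starting $M$ positions apart. All coefficients of $F$ lie in $[-m,m]$.

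*Location of a root.* The function $\psi(z)=z^{-d}\Theta(z)$ satisfies $\psi(\gamma)=\zeta_d\gamma^{-d}\in[0,\lambda^{-d})$. On $J$ we have $\psi'(z)\ge(m+1)^{-2}$ and

$$|z^{-N-D}F(z)-\psi(z)|\le\frac{m\lambda^{-d}}{\lambda-1}.$$

Together with (6), this gives the stated signs at the endpoints.

*Construction of $R$.* For each element $e$, call $(e+1)M+\sigma$ its *lower check position* and $N+(e+1)M+\sigma$ its *upper check position*. Let $Q_\xi=\sum_j\xi_jz^{\sigma_j}$. At these two positions, $FQ_\xi$ has the coefficients

$$-\sum_{j:\,e\in\tau_j}\xi_j\qquad\text{and}\qquad\sum_{j:\,e\in\tau_j}\xi_j, \tag{7}$$

respectively.

Every other position has at most one representation $i+\sigma_j$ with $F_i\ne0$. Different blocks are too far apart to share a position. Within a block $C_e$, uniqueness follows from the distinctness of differences. Within $\Theta$ and the single-term blocks, it holds because the $\sigma_j$ are distinct multiples of $d+1$.

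Let $F^-=\sum_i\max(-F_i,0)z^i$. Obtain $R$ from

$$F^-\sum_{j:\,\tau_j\in\mathcal T}z^{\sigma_j}$$

by overwriting the coefficient at each lower check position with $1$, and at each upper check position with $-1$. Its coefficients lie in $[-m,m]$, and $0\le R(1)\le mT$. Put $\ell=R(1)+2k$. Since $\deg R\le T-\sigma<T-d$, inequality (6) gives $|\rho|<1/2$.

We record two consequences of the block structure. First, $R_i=0$ for $E<i<N$. Second, for every $Q$ of degree at most $2\sigma$ and every $0\le i\le2\sigma$,

$$(FQ)_{N+M+i}=Q_i,\qquad(FQ)_{M+i}=-Q_i,\qquad R_{N+M+i}=0. \tag{8}$$

In this range, $R_{M+i}=1$ if $i=\sigma_j$ for some $\tau_j\in\mathcal T$, and $R_{M+i}=0$ otherwise.

Identify $y$ with $P=\sum_iy_iz^{T-i}$, and write $\ell'=P(1)$. Equation (b) says that $P-R$ vanishes at $\beta$. Equation (c), multiplied by $\ell\beta^T$, says that

$$V=\ell P-\ell'R+(\ell'-\ell)z^T \tag{9}$$

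vanishes at $\beta$.

*(a) implies (b) and (c).* Let $\xi$ be the incidence vector of an exact cover, and put $P=R+FQ_\xi$. By (7), its coefficients at the check positions are zero. Every other coefficient is zero or has the form $\max(-F_i,0)+\xi_jF_i$, and so lies in $\{0,\dots,m\}$. Moreover, $\deg P<T$, $P(\beta)=R(\beta)$ and $P(1)=R(1)+2k=\ell$. Both equations hold.

*(c) implies (b).* The polynomial (9) satisfies the hypotheses of Lemma 5. Hence $V=FQ$ with $\deg Q\le2\sigma$. Taking $i=2\sigma$ in (8) gives

$$Q_{2\sigma}=\ell P_{N+M+2\sigma}\ge0,\qquad-Q_{2\sigma}=\ell P_{M+2\sigma}\ge0.$$

Since $F$ is monic, $\ell'-\ell=V_T=Q_{2\sigma}=0$. Thus $V=\ell(P-R)$, which gives (b).

*(b) implies (a).* Lemma 5 gives $P=R+FQ$ with $Q\in\mathbb Z[z]$ and $\deg Q\le2\sigma$. By (8) and the nonnegativity of the coefficients of $P$, we have $0\le Q_i\le R_{M+i}$. So $Q=Q_\xi$, where $\xi$ is the incidence vector of a subfamily of $\mathcal T$. By (7), nonnegativity at the two check positions of $e$ says that $e$ is covered at most once and at least once.

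*The gap.* Suppose that (a) fails, and let $U$ be either $P-R$ or the polynomial (9). Then $U(\beta)$ is a nonzero algebraic integer, and $\|U\|_1\le6m^2T^2$. The number $\beta$ has at most $T$ conjugates, each of modulus at most $m+1$ by Cauchy's bound. Since the norm of $U(\beta)$ has absolute value at least 1,

$$|U(\beta)|\ge\big(6m^2T^2(m+1)^T\big)^{-T}.$$

Dividing by $\beta^T$ or $\ell\beta^T$ leaves at least $2^{-O(T^2)}$. This exceeds $2^{-T^3}$ for large $k$. □

Lemma 6 supplies a base for one instance size inside any prescribed interval. Nesting the intervals gives one base for all sizes.

**Theorem 4.** *Fix integers $m,s\ge1$, a rational $f\in(0,1)$ and a nonempty open interval $I\subseteq(1,m+1)$. There is a real number $\beta\in I$, computable to precision $2^{-t}$ in time polynomial in $t$, with the following property. From an X3C instance one can compute in polynomial time parameters $n,c,g,\epsilon$, with $n$ polynomially bounded and group size $m$, such that every instance in $\Omega(n,c,g,f,\epsilon,s,\beta)$ satisfies*

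$$\mathrm{OPT}>c-8ns\quad\Longleftrightarrow\quad\text{an exact cover exists}.$$

*The reduction also computes a rational base in $I$ that generates exactly the same instances.*

**Proof.** *The base.* Choose a closed interval $J_0\subset I$ with dyadic endpoints and with length a power of two. Let $k_0$ be a constant large enough for the gap in Lemma 6, for $2^{-k_0}<|J_0|$, and for the estimates below.

Given $(k_j,J_j)$, Lemma 6 yields a polynomial $F^{(j)}$ and an integer $T_j$. By bisection, find a closed interval $J_{j+1}\subset J_j$ of length $2^{-T_j^4}$ that contains a root $\beta_j$ of $F^{(j)}$. Put $k_{j+1}=T_j$.

The endpoints of $J_{j+1}$ have $O(T_j^4)$ bits. Hence $2T_j\le T_{j+1}\le T_j^{O(1)}$, and all stages up to $j$ take time polynomial in $T_j$. The intervals shrink to one point $\beta$. Stopping at the first $T_j\ge t$ computes it to precision $2^{-t}$ in polynomial time.

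*The parameters.* Given an X3C instance on $3k$ elements, take the first $j$ with $k_j\ge k$. Then $T=T_j$ is polynomial in $k$. Pad the instance to $3k_j$ elements with disjoint triples of new elements. Let $R$, $\ell$ and $\epsilon^*$ be as in Lemma 6 for the root $\beta_j$.

Put $g=T+1$ and choose $n$ with $n-\lfloor nf\rfloor=mT$. Such an $n\le mT/(1-f)$ exists, because the left side is unbounded and increases in steps of 0 or 1. Set

$$\delta=\frac{2^{-T^3}}{8n},\qquad c=\frac{2s}\delta.$$

Let $b_0$ be the left endpoint of $J_{j+1}$, and put $\epsilon_0=(1-b_0^{-T}R(b_0))/\ell$. For $b,b'\in J_{j+1}$ and $i\le T$, the mean value theorem gives

$$|b^{-i}-b'^{-i}|\le T2^{-T^4}<\frac1{(2T+2)c},\qquad|\epsilon_0-\epsilon^*|\le mT^22^{-T^4}\le\frac\delta2. \tag{10}$$

Finally, let

$$\epsilon=\epsilon_0-2\delta+\frac t{(T+1)c},$$

where $t\in\{0,\dots,T\}$ is chosen so that each of the $T$ numbers $(b_0^{-i}+\epsilon)c$ is at distance at least $1/(2T+2)$ from the integers. Each $i$ excludes at most one value of $t$, so a choice exists. By (10), the bases $b_0$ and $\beta$ give the same rounded template, and hence the same instances. Also $\epsilon>0$, since $\epsilon^*>1/(2\ell)$.

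*Correctness.* Since $1/c\le s/c=\delta/2$, the estimates (10) show that an item of group $i\le T$ has both its weight and its profit in

$$\big[\,c(\beta_j^{-i}+\epsilon^*-3\delta),\ \ c(\beta_j^{-i}+\epsilon^*)\,\big],$$

whatever the noise. An item of the last group has profit at most $s$.

If an exact cover exists, take $y$ from Lemma 6(c) and select any $y_i$ items from group $i$. The selection weighs at most $c$, and its profit is at least $c-3n\delta c=c-6ns$.

If no exact cover exists, let $y$ count the items of a feasible selection in groups $1,\dots,T$. Then

$$\sum_iy_i(\beta_j^{-i}+\epsilon^*)\le1+3n\delta.$$

This sum differs from 1 by more than $2^{-T^3}=8n\delta$, so it is below $1-8n\delta$. The profit of the selection is therefore below $c-16ns+ns$. □

*Role of the parameters.* The noise can be sampled rather than chosen. Hence no exact algorithm takes expected polynomial time on this generator for all parameters with base $\beta$, unless $\mathrm{NP}=\mathrm{ZPP}$. By Theorem 2, the endpoint $m+1$ cannot be increased unless $\mathrm P=\mathrm{NP}$. For $m\ge2$, hard bases occur arbitrarily close to the benchmark value $b=2$, on both sides.

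The offset and the noise can also be removed altogether.

**Corollary 1.** *Every nonempty open subinterval of $(1,2)$ contains a polynomial-time computable $\beta$ for which the following problem is NP-hard. Given $T$ in unary, an integer $c$ and a rational interval, decide whether some subset of*

$$\lfloor c\beta^{-1}\rfloor,\ \lfloor c\beta^{-2}\rfloor,\ \dots,\ \lfloor c\beta^{-T}\rfloor$$

*has its sum in that interval.*

**Proof.** Use the preceding construction with $m=1$, but take $c=8T2^{T^3}$ and the interval of radius $3T$ around $cb_0^{-T}R(b_0)$. Its center is within 1 of $c\rho$, where $\rho=\beta_j^{-T}R(\beta_j)$. The sum of the subset with incidence vector $y$ is within $T+1$ of $c\sum_iy_i\beta_j^{-i}$.

If an exact cover exists, Lemma 6(b) gives a sum within $T+2$ of the center. Otherwise every sum is more than $7T-2$ away. □

## 6. Conclusions and further work

With an integer base, the NMGE generator produces instances that are solvable in expected polynomial time, although it can defeat standard pruning techniques by an exponential margin. This answers the algorithmic question of Jooken et al. (2022) in the asymptotic sense. The lesson extends to other generators: uniform additive noise of a common magnitude cannot make a template of polynomial width hard on average. Geometric templates can nevertheless be NP-hard, and for $m\ge2$ an arbitrarily small change of the base 2 suffices.

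These results have practical limits. Our polynomial bounds have high degree, and we have not implemented the algorithm, so we claim no speedup on the 3240 published instances. Combining rule (2) with the bounds of ***Combo*** or ***RECORD*** is a natural next experiment. The instances of Theorems 3 and 4 have coefficients far beyond 64 bits.

The hard bases of Theorem 4 are specially constructed. We do not know whether a simple fixed base such as $3/2$ is NP-hard. The proof of Lemma 4 fails for it, which makes it an attractive candidate for a benchmark with machine-size coefficients.

## References

Abío, I., Nieuwenhuis, R., Oliveras, A., Rodríguez-Carbonell, E., & Mayer-Eichberger, V. (2012). A new look at BDDs for pseudo-Boolean constraints. *Journal of Artificial Intelligence Research, 45*, 443–480.

Behle, M. (2008). On threshold BDDs and the optimal variable ordering problem. *Journal of Combinatorial Optimization, 16*(2), 107–118.

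Beier, R., Röglin, H., & Vöcking, B. (2007). The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *IPCO 2007* (pp. 53–67).

Beier, R., & Vöcking, B. (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences, 69*(3), 306–329.

Blanksby, P. E., & Montgomery, H. L. (1971). Algebraic integers near the unit circle. *Acta Arithmetica, 18*, 355–369.

Boker, U., Henzinger, T. A., & Otop, J. (2015). The target discounted-sum problem. In *LICS 2015* (pp. 750–761).

Chvátal, V. (1980). Hard knapsack problems. *Operations Research, 28*(6), 1402–1411.

da Silva, R. F. F., de Lima, V. L., Schouery, R. C. S., Côté, J.-F., & Iori, M. (2026). Polynomial and pseudopolynomial algorithms for two classes of bin packing instances. arXiv:2604.05152.

da Silva, R. F. F., de Queiroz, T. A., & Schouery, R. C. S. (2026). Solving hard instances from knapsack and bounded knapsack problems: A new state-of-the-art solver. arXiv:2604.05232.

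Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability*. Freeman.

Gu, Z., Nemhauser, G. L., & Savelsbergh, M. W. (1999). Lifted cover inequalities for 0–1 integer programs: Complexity. *INFORMS Journal on Computing, 11*(1), 117–123.

Jooken, J., Leyman, P., & De Causmaecker, P. (2022). A new class of hard problem instances for the 0–1 knapsack problem. *European Journal of Operational Research, 301*, 841–854.

Jooken, J., Leyman, P., & De Causmaecker, P. (2023). Features for the 0-1 knapsack problem based on inclusionwise maximal solutions. *European Journal of Operational Research, 311*, 36–55.

Jukna, S. (2023). *Tropical circuit complexity: Limits of pure dynamic programming*. Springer.

Jukna, S., & Schnitger, G. (2011). Yet harder knapsack problems. *Theoretical Computer Science, 412*(45), 6351–6358.

Krishnamoorthy, B., & Pataki, G. (2009). Column basis reduction and decomposable knapsack problems. *Discrete Optimization, 6*(3), 242–270.

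Liu, J., Feng, Y., & Pan, Y. (2026). CVP is NP-complete for principal cyclotomic ideals. arXiv:2608.23828.

Martello, S., Pisinger, D., & Toth, P. (1999). Dynamic programming and strong bounds for the 0–1 knapsack problem. *Management Science, 45*(3), 414–424.

Martin, D. E. (2026). NP-hardness of ideal lattice problems. arXiv:2609.15813.

Nemhauser, G. L., & Ullmann, Z. (1969). Discrete dynamic programming and capital allocation. *Management Science, 15*(9), 494–505.

Pisinger, D. (2005). Where are the hard knapsack problems? *Computers and Operations Research, 32*(9), 2271–2284.

Rényi, A. (1957). Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae, 8*, 477–493.

Toth, P. (1980). Dynamic programming algorithms for the zero-one knapsack problem. *Computing, 25*, 29–45.

Verhaegh, W. F. J., & Aarts, E. H. L. (1997). A polynomial-time algorithm for knapsack with divisible item sizes. *Information Processing Letters, 62*(4), 217–221.

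Wilkening, S., Lefterovici, A.-I., Binkowski, L., Perk, M., Fekete, S., & Osborne, T. J. (2023). A quantum algorithm for solving 0-1 knapsack problems. arXiv:2310.06623.
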